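# Neural network operators: Near-optimal interpolation at N arbitrary nodes with O(√N) neurons in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be any set of $N$ nodes in a box of $\mathbb R^d$, and let $\sigma_s$, $s\ge1$, be the sigmoidal function generated by the central B-spline of order $s$. For every $0<\varepsilon\le 1$ we construct a positive linear operator which interpolates on $X$ and whose values are $\sigma_s$-networks of bounded depth with $O(\sqrt N)$ neurons. Its error at $x$ is at most $\omega(f,(1+\varepsilon)\operatorname{dist}(x,X))$, and it preserves the modulus of continuity up to a constant. The order of the number of neurons is optimal, and the error estimate is optimal up to $\varepsilon$. For $s\ge2$, other linear operators of the same size attain every order $\omega_r(f,h)$ when the fill distance $h$ is small, or produce interpolants of least norm, up to a constant, in a prescribed Hölder space or Sobolev space $W^{m,p}$, $p>d$. For the ramp function ($s=1$) the same holds with $r\le2$ and $m=1$. The constants depend on the dimension and on the other fixed parameters, but not on the nodes.

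**Keywords:** Sigmoidal functions; Neural network operators; Multivariate interpolation; Order of approximation; Irregular sampling; Whitney extension

## 1. Introduction

A neural network (NN) with $D$ hidden layers computes a function

$$g(x)=c\cdot u_D+c_0,\qquad u_0=x\in\mathbb R^d,\quad u_i=\sigma(A_iu_{i-1}+b_i),\quad i=1,\dots,D,\tag{I}$$

where the activation $\sigma$ acts on each component. The *neurons* are the components of $u_1,\dots,u_D$. The activation is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. For the classical approximation theory of such networks, see Cybenko (1989) and Pinkus (1999).

NN operators, which go back to Cardaliaguet and Euvrard (1992) and Anastassiou (1997), build a network directly from samples of a function $f$. In general they do not reproduce these samples. Costarelli (2015) introduced multivariate operators $F_n^s$, activated by the B-spline sigmoidal functions $\sigma_s$, which interpolate $f$ at the $N=(n+1)^d$ nodes of a uniform grid and satisfy an estimate of the form

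$$\|F_n^sf-f\|_\infty\le C\,\omega(f,c/n),\tag{II}$$

where $\omega$ is the modulus of continuity. He also constructed interpolants for irregular nodes. Further activations, converse theorems and higher orders were studied by Qian and Yu (2022) and Wang et al. (2022, 2023). These operators use at least one unit for each node.

Much smaller networks can interpolate. For several activations, $O(\sqrt N)$ neurons fit $N$ data, approximately or exactly (Huang, 2003; Yun et al., 2019; Madden, 2024). Those results do not control the network between the nodes. For $d=1$, such control follows from the representation of linear splines by small ReLU networks (Daubechies et al., 2022).

For $d\ge2$, the closest results known to us need at least order $N$ neurons. Hong and Kratsios (2024) preserve the modulus of continuity on a uniform grid. Petersen and Zech (2024, Chapter 9) obtain the least $\ell^1$-Lipschitz constant at arbitrary nodes, with width $O(N)$ and depth $O(\log N)$. The optimal approximation rates for deep ReLU networks (see Nagler, 2026) concern a different problem, in which no nodes are prescribed.

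This paper obtains the optimal size together with near-optimal behavior between the nodes. For any set $X$ of $N$ nodes, any $s\ge1$ and $0<\varepsilon\le1$, we construct a positive linear interpolation operator $F_X^s$ such that

$$|F_X^sf(x)-f(x)|\le\omega\big(f,(1+\varepsilon)\operatorname{dist}(x,X)\big),\qquad \omega(F_X^sf,t)\le C\,\omega(f,t).\tag{III}$$

Each $F_X^sf$ is exactly a network (I) with activation $\sigma_s$, bounded depth and at most $C\sqrt N$ neurons, where $C=C(d,s,\varepsilon)$. For $s\ge2$, variants of the same size handle every order of smoothness.

The proof uses several known ideas. The interpolant is a version of the extension of Whitney (1934), written with hierarchical B-splines (cf. Giannelli et al., 2012). Its linear size rests on the counting principle behind well-separated pair decompositions and net trees (Callahan and Kosaraju, 1995; Har-Peled and Mendel, 2006), which Fefferman and Klartag (2009) applied to smooth interpolation. Reading local parameters from a coarse partition is a device of Huang (2003) and Kohler and Langer (2021). Shifted copies of a network were used by Lu et al. (2021) to repair errors near the boundaries of cells. The main new step is Lemma 2.2: *any* sum of $M$ dyadic B-splines, with arbitrary scales and overlaps, is exactly a network of bounded depth with $O(\sqrt M)$ neurons.

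Section 2 contains the construction and the main theorems, with higher orders in Section 2.1 and lower bounds in Section 2.2. Section 3 gives examples, and Section 4 discusses the results and their limitations.

## 2. The main results

Let $\mathcal R\subset\mathbb R^d$ be a closed box. After a similarity we may assume $\mathcal R\subset[0,1]^d$. We write $|\cdot|$ for the Euclidean norm, $\Pi_\kappa$ for the polynomials of total degree at most $\kappa$, and

$$\omega(f,t):=\sup\{|f(x)-f(y)|:\ x,y\in\mathcal R,\ |x-y|\le t\}.$$

The central B-spline of order $s\in\mathbb N^+$ and its sigmoidal function are

$$M_s(t):=\frac1{(s-1)!}\sum_{i=0}^s(-1)^i\binom si\Big(\frac s2+t-i\Big)_+^{s-1},\qquad \sigma_s(t):=\int_{-\infty}^tM_s(u)\,du.$$

The function $\sigma_s$ is Lipschitz and non-decreasing. It equals $0$ for $t\le-s/2$ and $1$ for $t\ge s/2$. Moreover, for $\eta>0$,

$$t_+^s=s!\,\eta^{-s}\sigma_s(\eta t-s/2),\qquad t\le1/\eta.\tag{1}$$

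From now on, a network is a function (I) with $\sigma=\sigma_s$.

We also need a generator $B$ of some degree $\kappa$. If $s\ge2$, fix any odd $\kappa\ge s$ and put $B(y):=\prod_{i=1}^dM_{\kappa+1}(y_i)$. If $s=1$, put $\kappa=1$ and

$$B(y):=\big(1-\max\{0,y_1,\dots,y_d\}+\min\{0,y_1,\dots,y_d\}\big)_+.\tag{2}$$

This is the hat function of the triangulation cut out by the hyperplanes $y_i\in\mathbb Z$ and $y_i-y_j\in\mathbb Z$. For $\ell\ge0$ and $k\in\mathbb Z^d$, set

$$B_{\ell,k}(x):=B(2^\ell x-k),\qquad z_{\ell,k}:=2^{-\ell}k,\qquad K:=d(\kappa+1).$$

The following properties are standard for B-splines (de Boor, 2001). For (2), they hold because the dyadic triangulations are nested and the hats form nodal bases.

**(B1)** $B\ge0$, $B\in W^{\kappa,\infty}(\mathbb R^d)$, $\operatorname{supp}B\subset\{|y|\le K\}$, and $\sum_kB_{\ell,k}=1$.

**(B2)** $B_{\ell-1,k'}=\sum_k\mu_{k-2k'}B_{\ell,k}$, where $\mu_i\ge0$, $\mu_i=0$ for $|i|>K$, and $\sum_{k'}\mu_{k-2k'}=1$ for every $k$.

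**(B3)** Each $P\in\Pi_\kappa$ has a unique expansion $P=\sum_k\lambda_{\ell,k}(P)B_{\ell,k}$.

Uniqueness and scaling give $\lambda_{\ell,k}(1)=1$ and

$$\lambda_{\ell,k}(P)=\sum_{k'}\mu_{k-2k'}\lambda_{\ell-1,k'}(P),\qquad|\lambda_{\ell,k}(P)|\le C\max_{|y-z_{\ell,k}|\le2^{-\ell}}|P(y)|.\tag{3}$$

Unless otherwise stated, constants depend only on $d,s,\kappa$ and the parameter $\varepsilon$ introduced below. They never depend on the nodes or the data.

**Lemma 2.1.** *On any prescribed bounded set of inputs, each of the following is computed exactly by a network whose number of neurons is bounded in terms of $d,s,\kappa$:*

*(a) the identity $t\mapsto t$, with one hidden layer;*

*(b) a function $\Gamma(t,u)$ such that $\Gamma(1,u)=u$, and $\Gamma(t,u)=0$ whenever $t\le0$ or $u=0$;*

*(c) the value $cB(y)$, from the input $(c,y,cy)$ with $c\ge0$.*

*Proof.* By (1), $(t-b)_+^s$ is a multiple of one neuron on any bounded interval. Take $s+1$ distinct points $b$ to the left of the interval. The corresponding functions span the polynomials of degree at most $s$, which proves (a).

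For (b), let

$$G(z):=\frac1{s!}\sum_{i=0}^{s-1}(-1)^i\binom{s-1}i(z-i)_+^s.$$

Then $G(z)=0$ for $z\le0$, and $G$ is affine with slope $1$ for $z\ge s-1$. If the inputs satisfy $|u|\le U$, take

$$\Gamma(t,u):=U\big[G\big((s+1)t-1+u/U\big)-G\big((s+1)t-1\big)\big].$$

For (c) with $s\ge2$, squares are available, hence so are products. Since $t_+^\kappa=t_+^s\,t^{\kappa-s}$, a bounded number of operations gives $cB(y)$. For $s=1$, positive parts, maxima and minima are available, and

$$cB(y)=\big(c-\max\{0,cy_1,\dots,cy_d\}+\min\{0,cy_1,\dots,cy_d\}\big)_+.\qquad\square$$

All intermediate values of a network are bounded on $[0,1]^d$. By (a), such a value can be carried through a layer with a bounded number of neurons. We use this without further mention.

**Lemma 2.2.** *Let $g=\sum_{v\in\mathcal V}c_vB_v$, where $\mathcal V$ is any set of at most $M$ pairs $v=(\ell,k)$, $M\ge1$. On $[0,1]^d$, the function $g$ coincides with a network with at most $C\sqrt M$ neurons and at most $D$ hidden layers. Here $C$ and $D$ depend only on $d,s,\kappa$.*

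*Proof.* **Step 1: a partition into $O(\sqrt M)$ regions.** Consider the half-open dyadic subcubes of the root cube $[-2,2)^d$. A cube of side $2^{-\ell}$ has level $\ell$. Each $v=(\ell,k)\in\mathcal V$ *marks* the cubes of level $\ell$ whose closures meet $\operatorname{supp}B_v$. Each $v$ marks at most $C$ cubes, and each cube is marked by at most $C$ indices.

Put $T:=\lceil\sqrt M\rceil$, and go through the cubes from the finest marked level up to the root. *Select* a cube $Q$ if it contains at least $T$ marked cubes which lie in no previously selected cube. We say that $Q$ *owns* these marked cubes. The root is selected in any case and owns the remaining ones.

There are at most $CM/T+1\le C\sqrt M$ selected cubes. Each owns at most $2^d(T-1)+1$ marked cubes, because each of its children contains fewer than $T$ marked cubes not yet owned.

For a selected $Q$, let $R_Q$ be $Q$ minus its selected proper subcubes. The sets $R_Q$ partition the root. Each indicator $\mathbf 1_{R_Q}$ is a linear combination of indicators of selected cubes.

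**Step 2: a short formula on each region.** Fix a selected cube $Q$ of level $j$. By (B2), the terms of $g$ of level at most $j$ add up to a finite combination of functions $B_{j,k}$. At most $C$ of these have support meeting $\overline Q$.

Now let $v\in\mathcal V$ have level $\ell>j$, and suppose that $\operatorname{supp}B_v$ contains a point $z\in\overline{R_Q}$. There is a cube $Q'\subset Q$ of level $\ell$ with $z\in\overline{Q'\cap R_Q}$. This cube is marked by $v$. Since it meets $R_Q$, it lies in no selected proper subcube of $Q$, so $Q$ owns it. Hence there are at most $C\sqrt M$ such $v$.

All other terms have compact supports disjoint from $\overline{R_Q}$. Therefore there are $\rho>0$ and $J\le C\sqrt M$ such that, for every selected $Q$,

$$g(x)=\sum_{\nu=1}^J(-1)^\nu c_{Q\nu}\,B\big(y_{Q\nu}(x)\big)\qquad\text{if }\operatorname{dist}(x,R_Q)<\rho.\tag{4}$$

Here the maps $y_{Q\nu}$ are affine and $c_{Q\nu}\ge0$. Zero terms have been inserted to make the signs alternate.

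**Step 3: networks which are exact outside thin slabs.** Let $Z\subset\mathbb R$ be the set of all coordinates of vertices of selected cubes, so that $\#Z\le C\sqrt M$. Put $\tau_j:=4j\eta$ for $j=0,\dots,d$. Choose $\eta>0$ so small that $\sqrt d\,\tau_d<\min\{\rho,1\}$ and the intervals

$$(z+\tau_j-2\eta,\ z+\tau_j+2\eta),\qquad z\in Z,\quad0\le j\le d,\tag{5}$$

are pairwise disjoint. Call $x\in[0,1]^d$ *$j$-regular* if $|x_i-z-\tau_j|\ge\eta$ for all $i$ and all $z\in Z$.

Fix $j$ and put $x':=x-(\tau_j,\dots,\tau_j)$. We describe a network $H_j$ and follow its values at a $j$-regular point $x$. Its first layer computes

$$h_{i,z}:=\sigma_s\Big(\frac{s(x_i'-z)}{2\eta}\Big)=\mathbf 1_{\{x_i'\ge z\}},\qquad 1\le i\le d,\ z\in Z.$$

For each selected $Q=\prod_i[\alpha_i,\beta_i)$, the second layer computes

$$\sigma_s\Big(s\Big[\sum_{i=1}^d(h_{i,\alpha_i}-h_{i,\beta_i})-d+\frac12\Big]\Big)=\mathbf 1_Q(x').$$

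Linear combinations give $I_Q:=\mathbf 1_{R_Q}(x')$, and Lemma 2.1(b) gives $I_Qx_i=\Gamma(I_Q,x_i)$. So far $O(\sqrt M)$ neurons have been used.

For each $\nu$, the triple

$$\sum_QI_Q\,\big(c_{Q\nu},\ y_{Q\nu}(x),\ c_{Q\nu}y_{Q\nu}(x)\big)$$

is a linear function of the values $I_Q$ and $I_Qx_i$. It thus requires weights, but no further neurons. Apply Lemma 2.1(c) to each of the $J$ triples, and add the outputs with signs $(-1)^\nu$. This defines $H_j$.

Exactly one $I_Q$ equals $1$, the others vanish, and for this $Q$ we have $\operatorname{dist}(x,R_Q)<\rho$. By (4), $H_j(x)=g(x)$ at every $j$-regular point.

**Step 4: gluing.** The non-negative function

$$\chi(t):=\sigma_s\big(s(t/\eta+3/2)\big)-\sigma_s\big(s(t/\eta-3/2)\big)$$

equals $1$ on $[-\eta,\eta]$ and vanishes outside $(-2\eta,2\eta)$. Put

$$t_j(x):=1-\sum_{i=1}^d\sum_{z\in Z}\chi(x_i-z-\tau_j).$$

If $t_j(x)>0$, then $x$ is $j$-regular. Each of the $d$ coordinates of $x$ lies in at most one interval (5), so $t_j(x)=1$ for at least one $j\in\{0,\dots,d\}$. Define

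$$G_{-1}:=0,\qquad G_j:=G_{j-1}+\Gamma(t_j,H_j-G_{j-1}),\quad j=0,\dots,d.$$

If $t_j(x)=1$, then $G_j(x)=H_j(x)=g(x)$. If $G_{j-1}(x)=g(x)$, then also $G_j(x)=g(x)$, because either $t_j(x)\le0$ or $H_j(x)=g(x)$. Hence $G_d=g$ on $[0,1]^d$. This network has bounded depth and $O(\sqrt M)$ neurons. $\square$

We now introduce the operators. Let $X\subset\mathcal R$ consist of $N\ge1$ points, and write $\delta(x):=\operatorname{dist}(x,X)$. Fix $0<\varepsilon\le1$ and put

$$A:=K+(4K+2)/\varepsilon.$$

Choose nested sets $X_0\subset X_1\subset\cdots\subset X$ such that $X_\ell$ is a maximal subset of $X$ with mutual distances at least $2^{-\ell}$. Let $a(\ell,k)$ be a point of $X_\ell$ nearest to $z_{\ell,k}$. By maximality,

$$|a(\ell,k)-z_{\ell,k}|\le\delta(z_{\ell,k})+2^{-\ell}.\tag{6}$$

Call $(\ell,k)$ *near* if $\delta(z_{\ell,k})\le A2^{-\ell}$. Call $(\ell-1,k')$ a *parent* of $(\ell,k)$ if $\mu_{k-2k'}\ne0$. In that case $|z_{\ell-1,k'}-z_{\ell,k}|\le K2^{-\ell}$. Since $A\ge K$, the parents of a near pair are near.

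**Definition 2.3.** Let $\mathbf P=(P_a)_{a\in X}$ be a family in $\Pi_\kappa$. Starting from $c_{-1,k}:=0$, define for $\ell\ge0$

$$c_{\ell,k}:=\begin{cases}\lambda_{\ell,k}\big(P_{a(\ell,k)}\big),&\text{if }(\ell,k)\text{ is near},\\[2pt] \sum_{k'}\mu_{k-2k'}\,c_{\ell-1,k'},&\text{otherwise}.\end{cases}$$

Put $S_\ell:=\sum_kc_{\ell,k}B_{\ell,k}$ and $\mathcal F_X\mathbf P:=\lim_{\ell\to\infty}S_\ell$. For $f:\mathcal R\to\mathbb R$, the *interpolation NN operator* is $F_X^sf:=\mathcal F_X\mathbf P$, with the constant polynomials $P_a:=f(a)$.

In words, at each level the spline is refined, and its coefficients close to $X$ are overwritten by the data. The next lemma shows that few coefficients actually change.

**Lemma 2.4.** *The sequence $(S_\ell)$ is eventually constant, and $\mathcal F_X\mathbf P$ is a linear combination of at most $CN$ functions $B_{\ell,k}$.*

*Proof.* The function $S_0$ has at most $C$ terms. For $\ell\ge1$, (B2) gives

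$$S_\ell-S_{\ell-1}=\sum_{k:\,(\ell,k)\text{ near}}e_{\ell,k}B_{\ell,k},$$

$$e_{\ell,k}=\lambda_{\ell,k}\big(P_{a(\ell,k)}\big)-\sum_{k'}\mu_{k-2k'}\lambda_{\ell-1,k'}\big(P_{a(\ell-1,k')}\big).$$

By (3), $e_{\ell,k}=0$ if $a(\ell-1,k')=a(\ell,k)$ for all parents. Otherwise, (6) yields two distinct points $a,b\in X_\ell$ within distance $4A2^{-\ell}$ of $z_{\ell,k}$.

Let $\ell(b)$ be the first level at which $b$ belongs to one of the sets $X_j$. Name the two points so that $\ell(a)\le\ell(b)$. Both then belong to $X_{\ell(b)}$, so

$$2^{-\ell(b)}\le|a-b|\le8A2^{-\ell}.$$

Thus $\ell(b)\le\ell\le\ell(b)+\log_2(8A)$ and $|k-2^\ell b|\le4A$. For each $b\in X$, at most $C$ pairs $(\ell,k)$ satisfy these conditions. $\square$

**Theorem 2.5.** *The map $\mathbf P\mapsto\mathcal F_X\mathbf P$ is linear, and $\mathcal F_X\mathbf P=P_a$ in a neighborhood of each $a\in X$. In particular,*

$$F_X^sf(a)=f(a),\qquad a\in X.$$

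*On $\mathcal R$, the function $\mathcal F_X\mathbf P$ is a network with at most $C\sqrt N$ neurons, whose depth is bounded in terms of $d,s,\kappa$. For each integer $1\le W\le\sqrt N$, it is also a network with at most $CW$ neurons per layer and at most $CN/W^2$ layers.*

*Proof.* Linearity is clear. Take $\ell$ so large that $X_\ell=X$, $S_\ell=\mathcal F_X\mathbf P$, and distinct nodes are more than $(2K+2)2^{-\ell}$ apart. If $|x-a|\le2^{-\ell}$ and $B_{\ell,k}(x)\ne0$, then $|z_{\ell,k}-a|\le(K+1)2^{-\ell}$. Hence $(\ell,k)$ is near and $a(\ell,k)=a$. By (B3), $S_\ell(x)=P_a(x)$.

The first size bound follows from Lemmas 2.2 and 2.4. For the second, split the $CN$ terms into $\lceil N/W^2\rceil$ groups of at most $CW^2$ terms. Apply Lemma 2.2 to each group and place the networks one after another, carrying $x$ and the partial sum. $\square$

To study the operators away from the nodes, define the set of almost nearest nodes

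$$X(x):=\{a\in X:\ |a-x|\le(1+\varepsilon)\delta(x)\}.$$

**Lemma 2.6.** *Let $x\in\mathcal R\setminus X$ and $\delta=\delta(x)$. For every $P\in\Pi_\kappa$ and $|\beta|\le\kappa$,*

$$|\partial^\beta(\mathcal F_X\mathbf P-P)(x)|\le C\delta^{-|\beta|}\max_{a\in X(x)}\ \max_{|y-x|\le\delta}|P_a(y)-P(y)|.\tag{7}$$

*For $|\beta|=\kappa$, this holds outside a null set independent of $P$. Moreover, $F_X^sf(x)$ is a convex combination of the values $f(a)$, $a\in X(x)$.*

*Proof.* Let $j$ be the largest integer with $\delta\le(A-K)2^{-j}$. Then $j\ge0$, since $\delta\le\sqrt d\le A-K$. Also,

$$2^j\le C/\delta,\qquad(2K+1)2^{-j}<\frac{(4K+2)\delta}{A-K}=\varepsilon\delta.\tag{8}$$

If $\ell\ge j+2$ and $(\ell,k)$ is near, every point of $\operatorname{supp}B_{\ell,k}$ has distance from $X$ at most

$$(A+K)2^{-j-2}\le(A-K)2^{-j-1}<\delta,$$

because $A\ge3K$. Hence, in a neighborhood of $x$,

$$\mathcal F_X\mathbf P-P=S_{j+1}-P=\sum_k\big(c_{j+1,k}-\lambda_{j+1,k}(P)\big)B_{j+1,k}.\tag{9}$$

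Only the at most $C$ indices with $|z_{j+1,k}-x|\le K2^{-j-1}$ contribute. Each parent of such a pair satisfies $|z_{j,k'}-x|\le K2^{-j}$, and so it is near.

By Definition 2.3 and (3), each contributing coefficient in (9) is therefore a convex combination of numbers

$$\lambda_{\ell,k'}\big(P_{a(\ell,k')}-P\big),\qquad\ell\in\{j,j+1\},\quad|z_{\ell,k'}-x|\le K2^{-j}.$$

By (6) and (8),

$$|a(\ell,k')-x|\le\delta+(2K+1)2^{-j}\le(1+\varepsilon)\delta,$$

so $a(\ell,k')\in X(x)$. By (8), the ball appearing in (3) lies within distance $\delta$ of $x$. Since $|\partial^\beta B_{j+1,k}|\le C2^{j|\beta|}$, differentiating (9) proves (7).

For the last assertion, take $P=0$ and $P_a=f(a)$, and use $\lambda_{\ell,k'}(1)=1$ and (B1). $\square$

**Theorem 2.7.** *Let $d,s\ge1$, $0<\varepsilon\le1$, and let $X\subset\mathcal R$ be any finite non-empty set. The operator $F_X^s$ is positive. For every $f\in C(\mathcal R)$,*

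$$|F_X^sf(x)-f(x)|\le\omega\big(f,(1+\varepsilon)\operatorname{dist}(x,X)\big),\qquad x\in\mathcal R,\tag{10}$$

$$\omega(F_X^sf,t)\le C\,\omega(f,t),\qquad t>0.\tag{11}$$

*Proof.* Positivity and (10) follow from Theorem 2.5 and the last assertion of Lemma 2.6.

Put $u:=F_X^sf$ and $\omega_0:=\omega(f,\cdot)$. The function $u$ is Lipschitz, and $\omega_0$ is subadditive because $\mathcal R$ is convex. From (10), and from (7) with $P=f(x)$, we obtain

$$|u-f|\le C\omega_0(\delta),\qquad|\nabla u|\le C\omega_0(\delta)/\delta\quad\text{a.e.}\tag{12}$$

Let $x,y\in\mathcal R$ with $|x-y|\le t$. If $\delta(x)\le2t$, then $\delta(y)\le3t$, and the first inequality in (12) gives $|u(x)-u(y)|\le C\omega_0(t)$.

If $\delta(x)>2t$, then $\delta\ge t$ on the convex set $\mathcal R\cap\{|\cdot-x|\le t\}$. There $\omega_0(\delta)/\delta\le2\omega_0(t)/t$, and the second inequality in (12) gives the same bound. $\square$

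### 2.1. Higher orders of approximation

Other choices of the polynomials $P_a$ give higher orders, still using only the values $f|_X$. In this subsection $\varepsilon=1$, and the constants may also depend on $\mathcal R$ and on the smoothness parameters.

Let $h:=\max_{\mathcal R}\delta$ be the fill distance. The modulus of smoothness is $\omega_r(f,t):=\sup|\Delta_v^rf(x)|$, where the supremum is over $|v|\le t$ and $x,x+rv\in\mathcal R$.

**Theorem 2.8.** *Let $r\in\mathbb N^+$, with $r\le2$ if $s=1$. There is $h_0=h_0(\mathcal R,r)>0$ such that, whenever $h\le h_0$, there is a linear operator $F_{X,r}^s$, depending only on $f|_X$, which interpolates on $X$, has the network sizes of Theorem 2.5, and satisfies*

$$\|F_{X,r}^sf-f\|_\infty\le C\,\omega_r(f,h),\qquad f\in C(\mathcal R).$$

*Proof.* After an affine change of variables, $\mathcal R=[0,1]^d$. Take $\kappa\ge r-1$.

No nonzero polynomial in $\Pi_{r-1}$ vanishes on the grid $Y:=\{1/(r+1),\dots,r/(r+1)\}^d$. By continuity, there is $h_0<1/(2r+2)$ such that

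$$\max_{[0,1]^d}|P|\le C\max_{Y'}|P|,\qquad P\in\Pi_{r-1},$$

whenever $Y'$ is obtained by moving each point of $Y$ by at most $h_0$.

For $a\in X$, choose a cube $U_a\subset\mathcal R$ of side $h/h_0$ containing $a$. Replace each point of the scaled copy of $Y$ in $U_a$ by a nearest node. Let $Q_a\in\Pi_{r-1}$ be the least squares fit to $f$ at these $r^d$ nodes, and put

$$P_a:=Q_a-Q_a(a)+f(a),\qquad F_{X,r}^sf:=\mathcal F_X\mathbf P.$$

Theorem 2.5 gives the interpolation property and the sizes. The map $f\mapsto P_a$ is linear and reproduces $\Pi_{r-1}$. By the choice of $h_0$,

$$\max_{U_a}|P_a-P|\le C\max_{U_a}|f-P|,\qquad P\in\Pi_{r-1}.$$

Given $x\notin X$, choose a cube $U\subset\mathcal R$ of side at most $Ch$ containing $x$ and all the $U_a$ with $a\in X(x)$. By the multivariate Whitney inequality (Brudnyi, 1970), some $P\in\Pi_{r-1}$ satisfies $\max_U|f-P|\le C\omega_r(f,h)$.

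Norms of polynomials on neighboring sets of comparable size are equivalent, and $\delta(x)\le h$. Thus (7) gives $|F_{X,r}^sf(x)-P(x)|\le C\omega_r(f,h)$, and the estimate follows. $\square$

The next theorem needs no assumption on the nodes. Let $m\ge1$, and let $E$ be one of the spaces

$$W^{m,p}(\mathcal R),\quad d<p\le\infty,\qquad\text{or}\qquad C^{m-1,\gamma}(\mathcal R),\quad0<\gamma<1.\tag{13}$$

Define $\|f\|_{E(X)}:=\inf\{\|g\|_E:\ g=f\text{ on }X\}$.

We use the following known result. For each finite $X$, there is a linear map $T$ from $\mathbb R^X$ to the corresponding space on $\mathbb R^d$ such that $Tf=f$ on $X$, and the norm of $Tf$ is at most $C$ times the least norm of an extension of $f$ to $\mathbb R^d$. The constant does not depend on $X$. This is due to Fefferman (2005, 2009) for $W^{m,\infty}$ and the Hölder spaces, where the case $m=1$ is classical, and to Fefferman et al. (2014) for $d<p<\infty$. Functions in $E$ extend boundedly to $\mathbb R^d$ (Stein, 1970, Chapter VI), so $\|Tf\|\le C\|f\|_{E(X)}$.

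**Theorem 2.9.** *Let $E$ be as in (13), with $m=1$ if $s=1$. For every finite non-empty $X\subset\mathcal R$, there is a linear operator $F_{X,E}^s$ on $\mathbb R^X$ which interpolates on $X$, has the network sizes of Theorem 2.5, and satisfies*

$$\|F_{X,E}^sf\|_E\le C\,\|f\|_{E(X)}.$$

*Proof.* Take $\kappa\ge m$ and $g:=Tf$. Let $J_bg$ be the Taylor polynomial of $g$ of degree $m-1$ at $b$. Put $P_a:=J_ag$ and $F:=F_{X,E}^sf:=\mathcal F_X\mathbf P$. In view of Theorem 2.5, it remains to prove $\|F\|_E\le C\|g\|$. Note that $F\in W^{m,\infty}$ by (B1) and Lemma 2.4.

*Sobolev spaces.* We use a maximal function argument, as for the classical Whitney operator (cf. Shvartsman, 2017). Fix $d<q<p$ and put

$$\mathcal M(x):=\sup_{t>0}\Big(t^{-d}\int_{|y-x|\le t}|\nabla^mg(y)|^q\,dy\Big)^{1/q}.$$

By Morrey's inequality, $|g(y)-J_bg(y)|\le C\delta^m\mathcal M(x)$ whenever $y$ and $b$ lie within distance $2\delta=2\delta(x)$ of $x$. Apply this with $b=x$ and with $b\in X(x)$, and use (7) with $P=J_xg$. Almost everywhere on $\mathcal R$, we get

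$$|\partial^\beta(F-g)|\le C\delta^{m-|\beta|}\mathcal M\quad(|\beta|<m),\qquad|\nabla^mF|\le C\mathcal M.$$

The Hardy–Littlewood theorem in $L^{p/q}$ gives $\|\mathcal M\|_p\le C\|\nabla^mg\|_p$, which settles this case.

*Hölder spaces.* Taylor's formula replaces $\mathcal M(x)$ by $\|g\|\delta^{\gamma-1}$ in these estimates. In particular, $\|F\|_{C^{m-1}}\le C\|g\|$. For $|\beta|=m-1$, the inequalities (12) hold with $\partial^\beta F$, $\partial^\beta g$ and $\|g\|t^\gamma$ in place of $u$, $f$ and $\omega_0(t)$. The argument following (12) then bounds the Hölder seminorm of $\partial^\beta F$ by $C\|g\|$. $\square$

### 2.2. Optimality of the estimates

We first show that the operator of Theorem 2.9 is a near-best recovery method for every node set and every seminorm at once.

**Corollary 2.10.** *Under the assumptions of Theorem 2.9, let $\nu$ be any seminorm on $E$, and let $\mathcal A:\mathbb R^X\to E$ be any map, linear or not. With $C$ independent of $X$, $\nu$ and $\mathcal A$,*

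$$\sup_{\|f\|_E\le1}\nu\big(f-F_{X,E}^s(f|_X)\big)\le C\sup_{\|f\|_E\le1}\nu\big(f-\mathcal A(f|_X)\big).$$

*Proof.* Let $e:=\sup\{\nu(g):\ \|g\|_E\le1,\ g|_X=0\}$. The function $f-F_{X,E}^s(f|_X)$ vanishes on $X$ and has norm at most $C$, so the left side is at most $Ce$. The functions $g$ and $-g$ have the same samples, so the supremum on the right is at least $e$. $\square$

One may take for $\nu$ an $L^q$ norm, or $\nu(g)=|\partial^\beta g(x)|$ for any point $x$ and any $|\beta|<m$.

**Proposition 2.11.**

*(a) Let $\omega_0$ be a modulus of continuity and $x\in\mathcal R$. Any method which uses only $f|_X$ has error at least $\omega_0(\delta(x))$ at $x$, for some $f$ with $\omega(f,\cdot)\le\omega_0$.*

*(b) Suppose that all data in a non-empty open subset of $\mathbb R^X$ can be interpolated by networks with at most $U$ neurons, of any depth. Then $U\ge\sqrt N-d-1$. If the networks have one hidden layer, then $U\ge(N-1)/(d+2)$.*

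*Proof.* For (a), the functions $\pm\omega_0(\delta(\cdot))$ have modulus of continuity at most $\omega_0$ and vanish on $X$.

For (b), we use the usual parameter count. There are finitely many architectures, each with at most $(U+1)(U+d+1)$ parameters, or at most $(d+2)U+1$ if there is one hidden layer. The map from the parameters to the values on $X$ is locally Lipschitz. If there are fewer than $N$ parameters, its image is a null set of $\mathbb R^X$. $\square$

For concave $\omega_0$ we have $\omega_0((1+\varepsilon)t)\le(1+\varepsilon)\omega_0(t)$. On the corresponding class, (10) is therefore within the factor $1+\varepsilon$ of the best possible bound at every point.

## 3. Examples

**Example 3.1 (uniform grids).** Let $\mathcal R=[0,1]^d$ and $X=\{0,1/n,\dots,1\}^d$, the setting of (II). For every $s\ge1$, the interpolant $F_X^sf$ has $O(n^{d/2})$ neurons and satisfies

$$\|F_X^sf-f\|_\infty\le\omega\Big(f,\frac{(1+\varepsilon)\sqrt d}{2n}\Big).$$

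For $s\ge2$, any fixed $r$ and all large $n$, Theorem 2.8 gives the order $\omega_r(f,1/n)$ with the same order of size.

**Example 3.2 (the ramp function).** We have $\sigma_1(t)=(t+\frac12)_+-(t-\frac12)_+$, so every $\sigma_1$-network is a ReLU network with twice as many neurons. Data with Lipschitz constant $L$ on $X$ extend to an $L$-Lipschitz function on $\mathcal R$. By (11), they are interpolated by a ReLU network of bounded depth with $O_d(\sqrt N)$ neurons and Lipschitz constant at most $C_dL$. This holds however the nodes are clustered.

**Example 3.3 (nodes which do not fill the box).** Let $d,s\ge2$, and let $X$ consist of $N>m$ equally spaced points spanning an edge of $[0,1]^d$. The fill distance is at least $1$, so estimates in terms of $h$ give no convergence. For $f\in E=W^{m,\infty}$, however, the error $f-F_{X,E}^s(f|_X)$ vanishes on $X$ and has norm at most $C\|f\|_E$. By Rolle's theorem, it is $O(N^{-m})$ on that edge, and its tangential derivatives of order $i<m$ are $O(N^{i-m})$ there.

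## 4. Discussion of the results and final conclusions

Theorems 2.5 and 2.7 give a positive linear interpolation process with the activations $\sigma_s$ of Costarelli (2015), and they strengthen his interpolation and approximation theorems in three ways. The number of units drops from $N$ to the optimal order $\sqrt N$, and these units are ordinary neurons. The uniform estimate (II) becomes a pointwise one, valid for all node sets and sharp up to $\varepsilon$. The interpolant also inherits the regularity of the function. Theorems 2.8 and 2.9 extend these gains to higher smoothness, where positivity is no longer asserted.

Some limitations remain. The constants in the size bounds and in (11) grow rapidly with $d$, and as $\varepsilon\to0$. Thus Example 3.2 improves on the size and depth in Petersen and Zech (2024) for fixed $d$, but loses a constant factor in the Lipschitz bound. The weights are not bounded uniformly as nodes approach each other. The operator of Theorem 2.9 depends on $E$ and relies on the cited extension theorems. The restriction $m=1$ for the ramp function is unavoidable, since a piecewise linear function in $W^{2,p}(\mathcal R)$ is affine. Finally, one hidden layer cannot suffice, by Proposition 2.11, but we have not determined the least depth at which (III) holds with $O(\sqrt N)$ neurons.
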